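\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}

\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\sd}{\wh\theta_n^{\rm sd}}
\newcommand{\sdgn}{\wh\theta_n^{\rm sdgn}}
\newcommand{\pem}{\wh\theta_n^{\rm pem}}

\begin{document}

\title{\textbf{Sequentially decoupling estimators for Box--Jenkins models:\\ a short self-contained analysis}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mu recently introduced the sequentially decoupling (SD) estimator for Box--Jenkins models, bounded its error, and showed that one Gauss--Newton step makes it asymptotically equivalent to the prediction error method (PEM). We give a short proof of both theorems that quotes no asymptotic theory of ARX models, of one-step estimators or of the PEM. The setting is that of the original: a stable scalar model with coprime polynomials of known orders, a stable loop (taken to start at rest), a bounded quasi-stationary reference exciting all frequencies, and martingale-difference noise of constant conditional variance. The proof rests on one two-sided comparison between the norm of a filter and the sample norm of its output. For sample size $n$ and ARX order $m\to\infty$ with $m^2\log n/n\to0$, it bounds the SD error by $O_p(\sqrt{m/n}+d_m)$, where $d_m$ is the ARX truncation error. The original bound is $O_p(m/\sqrt n+d_m)$. The refined estimator lies within $O_p(m/n+d_m^2)$ of the PEM estimator over a compact set of stable predictors around the truth. Four noise moments suffice in place of ten, and no assumption on the derivatives of the loss is needed.
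\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}} Box--Jenkins models; sequential decoupling; least squares; Gauss--Newton step; prediction error method.}

\section{Introduction}

The Box--Jenkins (BJ) model describes a linear system and its disturbance by two separate rational filters. Its benchmark estimator is the prediction error method (PEM), which is asymptotically efficient for Gaussian noise but requires a non-convex minimization \cite{Ljung1999}.

A long-standing remedy is to fit a high-order autoregression with exogenous input (ARX model) by least squares (LS) and then reduce it. For ARMA series this is the scheme of Hannan and Rissanen \cite{HR1982}. For BJ models it underlies the Steiglitz--McBride methods of \cite{Zhu2016,Everitt2018} and weighted null-space fitting \cite{Galrinho2019}. Mu \cite{Mu2026} proposed a reduction by two output-error (OE) regressions, called the sequentially decoupling (SD) estimator, followed by one Gauss--Newton (GN) step. Theorem~1 of \cite{Mu2026} gives a rate for the SD estimator. Theorem~2 states that the refined estimator, called SDGN, is asymptotically equivalent to the PEM for a range of ARX orders.

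The proofs in \cite{Mu2026} import their two hard steps. An $\ell_1$ bound for the ARX coefficients comes from the moment and bias estimates of Ljung and Wahlberg \cite[Theorem 6.1 and Lemma 5.1]{LW1992}, and is then propagated through the filters one time instant at a time. The GN step is covered by \cite[Theorem 2]{Duchesne2020}, under an extra assumption on the second and third derivatives of the loss. Since then, Liu, Wang and Mu \cite{LWM2026} have obtained an $\ell_2$ bound for the ARX stage, with stochastic term $\sqrt{m/n}$, by small-ball and covering arguments. They need only $2+\delta$ conditional moments, but their reference must be a filtered martingale difference, which excludes the deterministic references allowed in \cite{Mu2026}. They do not analyze the later stages.

We prove both theorems of \cite{Mu2026} from first principles. Three choices keep the argument short.
\begin{enumerate}[(i)]
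\item Signals are measured by their sample root mean square. In this norm, bounds for filters hold path by path, so estimated filters need no special treatment.
\item Sample covariances are computed only for the reference and the noise, where this is elementary. The result is one norm comparison (Lemma~\ref{lem:exc}). Its lower half makes all four regressions well conditioned and makes the PEM consistent. Its upper half removes the need for an $\ell_1$ bound on the ARX error.
\item The PEM estimator is a fixed point of the GN map. One expansion of that map therefore handles the SDGN and PEM estimators together, and the Hessian of the loss never appears.
\end{enumerate}
The sharper rates and weaker hypotheses in Theorems~\ref{thm:sd} and~\ref{thm:gn} are by-products.

Several ingredients are borrowed. The estimator, the stage-by-stage order of the proof and the treatment of the OE stages as perturbed regressions are from \cite{Mu2026}. Entrywise control of a growing Gram matrix, and the splitting of the autoregression error into noise and truncation, go back to Berk \cite{Berk1974} and Lewis and Reinsel \cite{LR1985}. Our growth condition on $m$ occurs in \cite{LW1992}. The LS inequality \eqref{eq:ls} and the use of Parseval's identity with the closed-loop transfer matrix are standard, and both appear in \cite{LWM2026}. The one-step principle \cite[Section 5.7]{Vaart1998} and the compactness argument for consistency \cite[Chapter 8]{Ljung1999} are classical. We prove each of these in the form needed.

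Section~\ref{sec:form} fixes the setting, Section~\ref{sec:aux} states the lemmas, and Section~\ref{sec:main} gives the algorithm and the theorems. After the conclusions, Appendix~A proves the theorems and Appendix~B the lemmas.

\medskip
\noindent\textbf{Notation.}
The unit delay is $q^{-1}$. Signals are zero for $t\le0$ (Remark~\ref{rem:init} treats initial transients). We write $|\cdot|$ for the Euclidean or spectral norm, and ``whp'' for ``with probability tending to one''. For column-vector signals put
\[
\ip ab=\frac1n\sum_{t=1}^n a(t)b(t)^T,\qquad \|a\|_n^2=\frac1n\sum_{t=1}^n|a(t)|^2,
\]
so that $|\ip ab|\le\|a\|_n\|b\|_n$. To \emph{regress} a scalar signal $Y$ on $\phi$ is to compute $\ip\phi\phi^{-1}\ip\phi Y$. All inverses below will be shown to exist whp, and the estimators may be defined arbitrarily otherwise.

A \emph{filter} is a series $A=\sum_{k\ge0}A_kq^{-k}$ with real matrix coefficients and $\|A\|_1=\sum_k|A_k|<\infty$. It is a \emph{row filter} if the $A_k$ are $1\times2$, \emph{strictly causal} if $A_0=0$, and \emph{fixed} if it is nonrandom and does not depend on $n$. We set
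\[
\|A\|_2^2=\sum_k|A_k|^2,\qquad A^{[m]}=\sum_{k\le m}A_kq^{-k},\qquad \tau_m(A)=\|A-A^{[m]}\|_1 .
\]
Then $\|A\|_2\le\|A\|_1$ and $\|AA'\|_1\le\|A\|_1\|A'\|_1$. A delay cannot increase $\|\cdot\|_n$, so on every sample path
\begin{equation}\label{eq:young}
\|Aa\|_n\le\|A\|_1\|a\|_n .
\end{equation}

\section{Problem formulation}\label{sec:form}

The scalar BJ model is
\[
y(t)=\frac{B(q)}{F(q)}u(t)+\frac{C(q)}{D(q)}e(t),
\]
where $B,C,D,F$ are polynomials in $q^{-1}$ of degrees at most $p_b,p_c,p_d,p_f$. The constant term is $0$ in $B$ and $1$ in the others. The remaining coefficients form $\theta=[\theta_b^T,\theta_c^T,\theta_d^T,\theta_f^T]^T$. A superscript $o$ marks true values, and the data are $u(t),y(t)$ for $1\le t\le n$. The input is $u=-K(q)y+r$, with $K=0$ in open loop. Write
\[
G=\frac BF,\quad V=\frac DC,\quad W=VG,\quad P_\theta=[V,\,-W],\quad
z=\begin{bmatrix}y\\u\end{bmatrix},\quad s=\begin{bmatrix}r\\e\end{bmatrix}.
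\]
The true system is $P^oz=e$, and the closed loop is
\begin{equation}\label{eq:loop}
z=Ls,\qquad L=\begin{bmatrix}K&1\\V^o&-W^o\end{bmatrix}^{-1}.
\end{equation}

\subsection{Assumptions}

\begin{assum}[True model]\label{as:model}
The orders are known. The roots of $C^o,D^o,F^o$ lie in $|q|<1$, and $B^o\ne0$. Each of the pairs $(q^{p_b}B^o,q^{p_f}F^o)$ and $(q^{p_c}C^o,q^{p_d}D^o)$ is coprime.
\end{assum}

\begin{assum}[Noise]\label{as:noise}
Given $\{e(j),u(j):j<t\}$, the variable $e(t)$ has mean $0$ and variance $\sigma^2$. Moreover $\sup_tE\,e(t)^4<\infty$.
\end{assum}

\begin{assum}[Input]\label{as:input}\
\begin{enumerate}[(i)]
\item The sequence $r$ is uniformly bounded and independent of $e$. For a nonrandom sequence $R$,
\[
\max_{0\le k<n}\big|\ip r{q^{-k}r}-R(k)\big|=O_p\big(\sqrt{\log n/n}\big).
\]
\item $R$ is the covariance sequence of a bounded spectral density $\Phi_r$.
\item $L$ is a filter with $\sum_k\sqrt k\,|L_k|<\infty$.
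\item $\sup_{|q|=1}|K(q)|<\infty$.
\item $\Phi=\operatorname{diag}(\Phi_r,\sigma^2)\ge\psi I$ for some $\psi>0$.
\end{enumerate}
\end{assum}

\begin{rem}
These are Assumptions 1--3 of \cite{Mu2026}, with quasi-stationarity and $1/\sqrt n$-stability written out (see \cite[Definitions 1--3]{Galrinho2019}) and only the parts we use retained. In particular, \cite{Mu2026} asks for ten moments and for a stable spectral factor of $\Phi_r$. The condition $B^o\ne0$ follows from coprimeness if $p_f\ge1$. It is implicit in \cite{Mu2026} in any case, since the second OE model would otherwise have zero input.
\end{rem}

The ARX order $m=m(n)$ is nonrandom and satisfies
\begin{equation}\label{eq:growth}
m\to\infty,\qquad m^2\log n/n\to0 .
\end{equation}
The truncation error and our rate are
\[
d_m=\tau_m(V^o)+\tau_m(W^o),\qquad \eta_n=\sqrt{m/n}+d_m .
\]
Note that $n^{-1/2}\le\eta_n\to0$.

\subsection{The prediction error method and the GN map}\label{sec:pem}

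Let $\mathcal S$ be the open set of $\theta$ for which the roots of $C$ and $F$ lie in $|q|<1$. Scalar filters form a Banach algebra under $\|\cdot\|_1$. For $\theta\in\mathcal S$, both $C$ and $F$ are invertible in it, and inversion is smooth by the Neumann series. Hence \emph{$G$ and $P_\theta$ are smooth functions of $\theta\in\mathcal S$ in the norm $\|\cdot\|_1$}.

The prediction error is $\varepsilon_\theta=P_\theta z$. As usual \cite[Chapter 8]{Ljung1999}, $\pem$ denotes a minimizer of $\|\varepsilon_\theta\|_n^2$ over a compact set $\Theta\subset\mathcal S$ with $\theta^o$ in its interior. Let $\Psi_\theta=-\partial P_\theta/\partial\theta$, with one row per parameter, so that $J_\theta=\Psi_\theta z$ is the gradient of the predictor. One GN step is the map
\begin{equation}\label{eq:gn}
N(\theta)=\theta+\ip{J_\theta}{J_\theta}^{-1}\ip{J_\theta}{\varepsilon_\theta}.
\end{equation}
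The constant term of $P_\theta$ is always $[1,0]$. Thus $P_\theta-P^o$ and all derivatives of $P_\theta$ are strictly causal.

\section{Least squares in the two auxiliary submodels}\label{sec:aux}

Assumptions \ref{as:model}--\ref{as:input} and \eqref{eq:growth} are in force throughout this section. The lemmas are proved in Appendix~B. All regressors of the SD estimator have the form
\[
\varphi_{k,l}(a,b)=[-q^{-1}a,\dots,-q^{-k}a,\ q^{-1}b,\dots,q^{-l}b]^T ,
\]
and the ARX regressor is $x=\varphi_{m,m}(y,u)$.

\subsection{Noise and excitation}

\begin{lem}\label{lem:noise}
The norms $\|e\|_n$ and $\|z\|_n$ are $O_p(1)$. For every fixed strictly causal filter $A$,
\[
\ip{Az}e=O_p(n^{-1/2}),\qquad\text{and}\qquad |\ip xe|=O_p(\sqrt{m/n}).
\]
\end{lem}

\begin{lem}\label{lem:exc}
There are constants $\lambda,\Lambda>0$ such that whp, simultaneously for all row filters $A$,
\[
\lambda\|A\|_2-\Lambda\tau_m(A)\ \le\ \|Az\|_n\ \le\ \Lambda\|A\|_2+\Lambda\tau_m(A).
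\]
\end{lem}

Call $\phi=\Psi z$ \emph{regular} if $\Psi$ is a fixed strictly causal filter whose rows are linearly independent over $\mathbb R$. Over unit vectors $\xi$, the norm $\|\xi^T\Psi\|_2$ then has a positive minimum, while $\tau_m(\xi^T\Psi)\le\tau_m(\Psi)\to0$. By the two lemmas, a regular $\phi$ therefore satisfies, for some constant $\mu>0$,
\begin{equation}\label{eq:reg}
\|\phi\|_n=O_p(1),\qquad \ip\phi e=O_p(n^{-1/2}),\qquad \ip\phi\phi\ge\mu I\ \text{ whp}.
\end{equation}

\subsection{The ARX($\infty$) model}

Regress $y$ on $x$, call the coefficients $\wh v_1,\dots,\wh v_m,\wh w_1,\dots,\wh w_m$, and set
\begin{equation}\label{eq:arx}
\wh V=1+\sum_{k=1}^m\wh v_kq^{-k},\qquad \wh W=\sum_{k=1}^m\wh w_kq^{-k}.
\end{equation}

\begin{lem}\label{lem:arx}
$\|(\wh V-V^o)y\|_n+\|(\wh V-V^o)u\|_n+\|(\wh W-W^o)u\|_n=O_p(\eta_n)$.
\end{lem}

\subsection{The OE model}

The next lemma is the counterpart of \cite[Lemma 3]{Mu2026} for the sample norm.

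\begin{lem}\label{lem:oe}
Let $Y=\phi^T\beta+e$, with $\phi$ regular and $\beta$ a constant vector. If $\|\wh Y-Y\|_n+\|\wh\phi-\phi\|_n=O_p(\eta_n)$, then regressing $\wh Y$ on $\wh\phi$ gives $\beta+O_p(\eta_n)$.
\end{lem}

\section{The SD estimator and its GN refinement}\label{sec:main}

\subsection{The algorithm}

In our notation, the method of \cite[Section 4.1]{Mu2026} reads as follows.\footnote{We correct two evident misprints there: $\wh W$ has no constant term, and the numbers of lags in stage (iii) are $p_c,p_d$.}
\begin{enumerate}[(i)]
\item Compute $\wh V$ and $\wh W$ by \eqref{eq:arx}.
\item Regress $\wh Vy$ on $\varphi_{p_f,p_b}(\wh Wu,\wh Vu)$ to estimate $\theta_f$ and $\theta_b$. Let $\wh G=\wh B/\wh F$ be the resulting dynamic model.
\item Regress $\wh Vy-\wh Gu$ on $\varphi_{p_c,p_d}(\wh Wu,\wh Gu)$ to estimate $\theta_c$ and $\theta_d$.
\item Collect the four estimates in $\sd$, and put $\sdgn=N(\sd)$.
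\end{enumerate}

\subsection{Consistency and equivalence to the PEM}

Let $\rho<1$ be the largest modulus of a root of $C^o$ or $F^o$, with $\rho=0$ if there is none.

\begin{thm}\label{thm:sd}
Under Assumptions \ref{as:model}--\ref{as:input} and the growth condition \eqref{eq:growth},
\[
|\sd-\theta^o|=O_p\big(\sqrt{m/n}+d_m\big).
\]
\end{thm}

This contains \cite[Theorem 1]{Mu2026}. The conditions there, $m\to\infty$ and $m^{3+\kappa}/n\to0$ for some $\kappa>0$, imply \eqref{eq:growth}, and the rate there is $m/\sqrt n+d_m\ge\eta_n$. We do not claim that $\eta_n$ is optimal.

\begin{thm}\label{thm:gn}
Under Assumptions \ref{as:model}--\ref{as:input} and \eqref{eq:growth}, with $\pem$ as in Section~\ref{sec:pem},
\[
|\sdgn-\pem|=O_p\big(m/n+d_m^2\big).
\]
In particular, $\sqrt n\,(\sdgn-\pem)\to0$ in probability if, for large $n$,
\begin{equation}\label{eq:window}
\alpha\log n\le m=O(n^\gamma),\qquad\text{where }\ \alpha>\frac1{4\log(1/\rho)},\quad \gamma<\frac12
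\end{equation}
(any $\alpha>0$ if $\rho=0$). The same holds with $\pem$ replaced by any consistent sequence of stationary points of $\|\varepsilon_\theta\|_n^2$.
\end{thm}

This contains \cite[Theorem 2]{Mu2026}, whose range
\[
\frac{\log n}{2\log(1/\rho)}-o(\log n)\le m=O(n^\gamma),\qquad\gamma<\frac14,
\]
lies inside \eqref{eq:window}. The hypotheses made there on the Hessian and third derivatives of the loss are not needed. The domain of the PEM minimization is left unspecified in \cite{Mu2026}. The last sentence of Theorem~\ref{thm:gn} covers every neighborhood of $\theta^o$ on which the minimizer is consistent. Both theorems are proved in Appendix~A.

\section{Conclusions}

Under Assumptions \ref{as:model}--\ref{as:input} and \eqref{eq:growth}, the analysis of the SDGN method needs only two probabilistic facts: past data are nearly orthogonal to the noise (Lemma~\ref{lem:noise}), and filtering the data preserves norms up to constants and a tail (Lemma~\ref{lem:exc}). The rest is LS algebra, coprimeness and Taylor's formula. As in \cite{Mu2026}, the results are in probability and concern nonrandom ARX orders.

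\appendix
\section*{Appendix A: Proofs of the theorems}
\setcounter{section}{1}
\setcounter{subsection}{0}

Coprimeness enters through one fact. Let $\wt B,\wt C,\wt D,\wt F$ be the changes in the four polynomials caused by a change in $\theta$. They have no constant term, and
\begin{equation}\label{eq:coprime}
\wt BF^o=\wt FB^o\ \Longrightarrow\ \wt B=\wt F=0,\qquad
\wt DC^o=\wt CD^o\ \Longrightarrow\ \wt C=\wt D=0 .
\end{equation}
Indeed, multiply the first equation by $q^{p_b+p_f}$. By coprimeness, $q^{p_f}F^o$ divides $q^{p_f}\wt F$, which has lower degree. So $\wt F=0$, and then $\wt B=0$. The second implication is proved in the same way.

\subsection{Proof of Theorem \ref{thm:sd}}

\emph{Dynamic model.} Since $V^oy=W^ou+e$ and $F^oW^o=B^oV^o$,
\[
V^oy=\phi^T\begin{bmatrix}\theta_f^o\\ \theta_b^o\end{bmatrix}+e,\qquad \phi=\varphi_{p_f,p_b}(W^ou,V^ou).
\]
A linear combination of the entries of $\phi$ is the result of applying to $u$ the filter
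\[
\wt BV^o-\wt FW^o=(\wt BF^o-\wt FB^o)\,V^o/F^o .
\]
By \eqref{eq:coprime}, this vanishes only for the trivial combination, so $\phi$ is regular. By Lemma~\ref{lem:arx}, the response and regressor of stage (ii) are within $O_p(\eta_n)$ of $V^oy$ and $\phi$. Lemma~\ref{lem:oe} shows that $\theta_f^o$ and $\theta_b^o$ are estimated with error $O_p(\eta_n)$.

\emph{Noise model.} Since $G$ is smooth in $(\theta_b,\theta_f)$, it follows that $\|\wh G-G^o\|_1=O_p(\eta_n)$. Hence $\|(\wh G-G^o)u\|_n=O_p(\eta_n)$ by \eqref{eq:young}. From $C^oW^o=D^oG^o$ we get
\[
V^oy-G^ou=\phi^T\begin{bmatrix}\theta_c^o\\ \theta_d^o\end{bmatrix}+e,\qquad \phi=\varphi_{p_c,p_d}(W^ou,G^ou).
\]
This $\phi$ is also regular, because $\wt DG^o-\wt CW^o=(\wt DC^o-\wt CD^o)\,G^o/C^o$ and $G^o\neq0$. Lemmas~\ref{lem:arx} and~\ref{lem:oe} now give error $O_p(\eta_n)$ in stage (iii). \qed

\subsection{Proof of Theorem \ref{thm:gn}}

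\emph{Step 1: expansion of the GN map.}
Suppose that a directional derivative of $P_\theta=V[1,-G]$ vanishes at $\theta^o$. Then so do those of $V$ and $G$, whose numerators are $\wt DC^o-\wt CD^o$ and $\wt BF^o-\wt FB^o$. By \eqref{eq:coprime} the direction is zero. Thus $J^o=\Psi^oz$ is regular, and \eqref{eq:reg} gives
\begin{equation}\label{eq:N0}
N(\theta^o)-\theta^o=\ip{J^o}{J^o}^{-1}\ip{J^o}e=O_p(n^{-1/2}).
\end{equation}

Let $\theta=\theta^o+h$, where $h$ is any random sequence with $h=o_p(1)$. We can rewrite \eqref{eq:gn} as
\[
N(\theta)-\theta^o=\ip{J_\theta}{J_\theta}^{-1}\ip{J_\theta}{\varepsilon_\theta+h^TJ_\theta}.
\]
In a fixed small ball around $\theta^o$, which contains $\theta$ whp, Taylor's formula gives
\[
\|P_\theta+h^T\Psi_\theta-P^o\|_1=O(|h|^2),\qquad
\Big\|\Psi_\theta-\Psi^o-\sum_ih_i\,\partial_i\Psi^o\Big\|_1=O(|h|^2).
\]
Apply these filters to $z$ and use \eqref{eq:young}. The first bound says that $\|\varepsilon_\theta+h^TJ_\theta-e\|_n=O_p(1)|h|^2$. In the second, each $\partial_i\Psi^o$ is fixed and strictly causal, so $\ip{(\partial_i\Psi^o)z}e=O_p(n^{-1/2})$ by Lemma~\ref{lem:noise}. With \eqref{eq:reg} and the Cauchy--Schwarz inequality we obtain
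\begin{align*}
\ip{J_\theta}{\varepsilon_\theta+h^TJ_\theta}&=\ip{J^o}e+O_p(1)\big(|h|n^{-1/2}+|h|^2\big),\\
\ip{J_\theta}{J_\theta}^{-1}&=\ip{J^o}{J^o}^{-1}+O_p(1)|h| .
\end{align*}
Multiplying, and using $|h|n^{-1/2}\le|h|^2+1/n$, yields
\begin{equation}\label{eq:key}
N(\theta^o+h)=N(\theta^o)+O_p(1)\big(|h|^2+1/n\big).
\end{equation}

\emph{Step 2: the PEM is consistent.}
Put $\Delta_\theta=P_\theta-P^o$. If $\Delta_\theta=0$, then $V=V^o$ and $G=G^o$, so $\theta=\theta^o$ by \eqref{eq:coprime}. Since $\Theta$ is compact and $\|\Delta_\theta\|_2$ is continuous, it suffices to show that $\|\Delta\|_2=o_p(1)$ for $\Delta=\Delta_{\pem}$.

By Dini's theorem, $\sup_\Theta\tau_m(\Delta_\theta)\to0$. Minimality gives $\|e+\Delta z\|_n^2\le\|e\|_n^2$. Also $\Delta^{[m]}z=\xi^Tx$ for a vector $\xi$ with $|\xi|\le\|\Delta\|_2$, which is bounded. Hence, by Lemma~\ref{lem:noise},
\[
\tfrac12\|\Delta z\|_n^2\le|\ip{\Delta z}e|\le\|\Delta\|_2\,|\ip xe|+\tau_m(\Delta)\|z\|_n\|e\|_n=o_p(1).
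\]
The lower bound in Lemma~\ref{lem:exc} gives $\|\Delta\|_2=o_p(1)$. In particular, $\pem$ is whp interior to $\Theta$, and so is a stationary point of the loss.

\emph{Step 3: comparison.}
From here on we use only that $\pem$ is consistent and stationary. The gradient of the loss is $-2\ip{J_\theta}{\varepsilon_\theta}$, so $N(\pem)=\pem$ whp. For $h=\pem-\theta^o$, \eqref{eq:N0} and \eqref{eq:key} give $|h|\le O_p(n^{-1/2})+o_p(1)|h|$. Thus $h=O_p(n^{-1/2})$. Now apply \eqref{eq:key} at $\pem$ and, using Theorem~\ref{thm:sd}, at $\sd$:
\[
\pem=N(\theta^o)+O_p(1/n),\qquad \sdgn=N(\theta^o)+O_p(\eta_n^2).
\]
Subtracting proves the bound $O_p(m/n+d_m^2)$.

Finally, \eqref{eq:window} implies \eqref{eq:growth} and $m/n=o(n^{-1/2})$. Choose $\bar\rho\in(\rho,1)$ with $\alpha\log(1/\bar\rho)>1/4$. The poles of $V^o$ and $W^o$ have modulus at most $\rho$, so $d_m=O(\bar\rho^{\,m})=o(n^{-1/4})$. \qed

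\section*{Appendix B: Proofs of the lemmas}
\setcounter{section}{2}
\setcounter{subsection}{0}

\subsection{Proof of Lemma \ref{lem:noise}}

Let $\mathscr G_t$ be generated by $e(1),\dots,e(t)$ and the \emph{whole} sequence $r$. By the tower property and the independence of $r$ and $e$, the variable $e(t)$ has mean $0$ and variance $\sigma^2$ given $\mathscr G_{t-1}$. If each $a(t)$ is square integrable and $\mathscr G_{t-1}$-measurable, the products $a(t)e(t)$ are therefore orthogonal, and
\begin{equation}\label{eq:iso}
E|\ip ae|^2=\frac{\sigma^2}n\,E\|a\|_n^2 .
\end{equation}
We have $E\|s\|_n^2=O(1)$, and so $E\|z\|_n^2=O(1)$ by \eqref{eq:young} and \eqref{eq:loop}. Now take $a=Az$ and $a=x$ in \eqref{eq:iso}, using $\|Az\|_n\le\|A\|_1\|z\|_n$ and $\|x\|_n^2\le m\|z\|_n^2$. \qed

\subsection{Proof of Lemma \ref{lem:exc}}

Write $a\asymp b$ if each side is at most a constant times the other, with nonrandom constants independent of $n$ and of the filter.

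\emph{Step 1: the signal $s$.}
Compare the matrices $\wh\Gamma$ and $\Gamma$ with $2\times2$ blocks
\[
\wh\Gamma_{ij}=\ip{q^{-i}s}{q^{-j}s},\qquad
\Gamma_{ij}=\operatorname{diag}\big(R(|i-j|),\,\sigma^2\mathbf 1_{i=j}\big),\qquad 0\le i,j\le2m .
\]
Recall that $m/n=o(n^{-1/2})$. The entries of $\wh\Gamma-\Gamma$ are of three kinds.
\begin{itemize}
\item \emph{Products of $r$ with $r$.} The sum defining $\ip{q^{-i}r}{q^{-j}r}$ differs from that defining $\ip r{q^{-|i-j|}r}$ by at most $2m$ bounded terms. By Assumption~\ref{as:input}(i), the largest of these entries is $O_p(\sqrt{\log n/n})$.
\item \emph{Products of $r$ with $e$, or of $e$ with an earlier value of $e$.} After a shift of the time index, such an entry is $\ip ae$, where $a(t)$ is zero, a value of $r$, or a value of $e$ before time $t$. By \eqref{eq:iso}, its mean square is $O(1/n)$, uniformly in $i,j$.
\item \emph{Squares of $e$.} Such an entry is $n^{-1}\sum_{t=1}^{n-i}(e(t)^2-\sigma^2)-i\sigma^2/n$. The summands are orthogonal and have bounded variance, so the mean square is again uniformly $O(1/n)$.
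\end{itemize}
Summing the squares of the $O(m^2)$ entries gives $|\wh\Gamma-\Gamma|^2=O_p(m^2\log n/n)=o_p(1)$.

Let $Q$ be a row filter of degree at most $2m$. At its coefficient vector, the quadratic form of $\wh\Gamma$ equals $\|Qs\|_n^2$. That of $\Gamma$ equals the mean of $Q\Phi Q^*$ over the unit circle, which is $\asymp\|Q\|_2^2$ by Assumption~\ref{as:input}(ii) and (v). Hence whp
\begin{equation}\label{eq:s}
\|Qs\|_n\asymp\|Q\|_2\qquad\text{for all row filters $Q$ of degree at most $2m$.}
\end{equation}
We work on this event. Taking $Q=[1,0]$ and $Q=[0,1]$ shows that $\|s\|_n$, and with it $\|z\|_n$, is bounded by a constant.

\emph{Step 2: from $s$ to $z$.}
Let $A$ have degree at most $m$. Then $Q=AL^{[m]}$ has degree at most $2m$, and Assumption~\ref{as:input}(iii) gives
\[
\|AL-Q\|_1\le\sqrt{m+1}\,\|A\|_2\,\tau_m(L)\le\|A\|_2\sum_{k>m}\sqrt k\,|L_k|=o(1)\|A\|_2 .
\]
Since $Az=ALs$, it follows that, uniformly in $A$,
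\[
\|Az\|_n=\|Qs\|_n+o(1)\|A\|_2,\qquad \|Q\|_2=\|AL\|_2+o(1)\|A\|_2 .
\]
Both $L$ and $L^{-1}$ are bounded on the unit circle, the latter by \eqref{eq:loop} and Assumption~\ref{as:input}(iv). Parseval's identity gives $\|AL\|_2\asymp\|A\|_2$. With \eqref{eq:s}, we conclude that $\|Az\|_n\asymp\|A\|_2$ for large $n$.

For a general $A$, passing to $A^{[m]}$ changes $\|A\|_2$ by at most $\tau_m(A)$, and $\|Az\|_n$ by at most $\tau_m(A)\|z\|_n$. This proves the lemma. \qed

\subsection{Proofs of Lemmas \ref{lem:arx} and \ref{lem:oe}}

Both follow from one deterministic inequality. If $\ip\phi\phi\ge\mu I$ with $\mu>0$, and $\wh\beta$ is obtained by regressing $\phi^T\beta+e+\chi$ on $\phi$, then
\begin{equation}\label{eq:ls}
|\wh\beta-\beta|\le\mu^{-1}|\ip\phi e|+\mu^{-1/2}\|\chi\|_n .
\end{equation}
Indeed, $\wh\beta-\beta=\ip\phi\phi^{-1}\ip\phi e+\xi$, where $\xi^T\phi$ is the orthogonal projection of $\chi$ onto the span of the entries of $\phi$. So $\mu^{1/2}|\xi|\le\|\xi^T\phi\|_n\le\|\chi\|_n$.

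\begin{proof}[Proof of Lemma \ref{lem:arx}]
Let $\beta$ list the coefficients of $V^o$ and $W^o$ at lags $1,\dots,m$. Then $y=x^T\beta+e+\chi$ with $\chi=((P^o)^{[m]}-P^o)z$, and $\|\chi\|_n\le d_m\|z\|_n$. Each $\xi^Tx$ equals $Az$ for a row filter with $\|A\|_2=|\xi|$ and $\tau_m(A)=0$. So $\ip xx\ge\lambda^2I$ whp by Lemma~\ref{lem:exc}. By \eqref{eq:ls} and Lemma~\ref{lem:noise}, $|\wh\beta-\beta|=O_p(\eta_n)$.

Each of the three signals in the lemma equals $Az$ for a row filter with $\|A\|_2\le|\wh\beta-\beta|+d_m$ and $\tau_m(A)\le d_m$. The upper bound in Lemma~\ref{lem:exc} finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:oe}]
We have $\wh Y=\wh\phi^T\beta+e+\chi$ with $\chi=\wh Y-Y-(\wh\phi-\phi)^T\beta$, so $\|\chi\|_n=O_p(\eta_n)$. By \eqref{eq:reg} and the Cauchy--Schwarz inequality, $\ip{\wh\phi}e=O_p(\eta_n)$, and $\ip{\wh\phi}{\wh\phi}=\ip\phi\phi+o_p(1)\ge\frac\mu2I$ whp. Apply \eqref{eq:ls} to $\wh\phi$.
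\end{proof}

\begin{rem}[Initial transients]\label{rem:init}
Suppose that a nonzero initial state gives $z=Ls+\zeta$ and $P^oz=e+\zeta'$, with $E\sum_{t\ge1}(|\zeta(t)|^2+\zeta'(t)^2)<\infty$. Suppose also that the transients can be adjoined to every $\mathscr G_t$ without changing the conditional mean and variance of $e$. Then both theorems remain true. Indeed, $\|\zeta\|_n$ and $\|\zeta'\|_n$ are $O_p(n^{-1/2})$. Step~2 of the proof of Lemma~\ref{lem:exc} gains only the term $\|A\zeta\|_n\le\sqrt{m+1}\,\|A\|_2\|\zeta\|_n=o_p(1)\|A\|_2$. By the Cauchy--Schwarz inequality, Lemma~\ref{lem:noise} holds for $e+\zeta'$ as well as for $e$. The remaining proofs use the noise only through these two lemmas, so they apply with $e+\zeta'$ in place of $e$.
\end{rem}

\end{document}
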